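# The exact effective dimension of deep ReLU neural networks with a random input layer on smooth manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The ambient dimension $D$ can be removed from neural network estimates on a $d$-dimensional manifold by multiplying the input by a random $m\times D$ matrix. Existing estimates of this kind require a nearly isometric matrix, and their rates involve an effective dimension much larger than $d$. We determine the effective dimension for every $m$, including the range $m\le 2d$, where the projected manifold may intersect itself. For $\beta$-Hölder functions on $C^\alpha$ manifolds, with $\alpha\ge\max\{2,\beta\}$ and $m>d$, the worst-case $L^p$ error of ReLU networks of width $N$ and depth $L$ is $(N^2L^2)^{-\beta/d_e}$ up to logarithms, where
$$d_e=\max\Big\{d,\ \frac{p\beta\,(2d-m)}{\alpha\,(m-d)}\Big\}.$$
The constants do not depend on $D$, and adapting the matrix to the manifold and the function does not improve the exponent. We also prove that the minimax regression risk has exact order $n^{-2\beta/(2\beta+d)}+n^{-\alpha(m-d)/d}$. In particular, $d+1$ frozen random features give the optimal mean square rates for Lipschitz functions on manifolds of positive reach.

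*Keywords:* approximation theory, deep neural networks, generalization, manifold learning, random projections

*2020 MSC:* 41A25, 41A46, 62G08, 68T07

## 1. Introduction

The cost of approximating a smooth function of $D$ variables grows exponentially with $D$. The manifold hypothesis offers a reason why deep neural networks (NNs) escape this growth: the data lie on a manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ll D$, and accuracy is needed only there [1–4]. For functions of Hölder smoothness $\beta$, ReLU NNs of width of order $N$ and depth of order $L$ then achieve, up to logarithms, the error $C(N^2L^2)^{-\beta/d}$ [5]. The constants in these results depend on $D$.

Labate and Shi [6] confine $D$ to the input layer. They draw a random $m\times D$ matrix $A$ and apply a NN to $Ax$. For $\beta\le1$, their approximation and generalization estimates read, up to logarithms,
$$\|f_0-\Phi\circ A\|\le C\,(N^2L^2)^{-\beta/d_e},\qquad \|\widehat f-f_0\|^2_{L^2(\mu)}\le C\,n^{-2\beta/(2\beta+d_e)},\tag{1}$$
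with $C$ independent of $D$. Their *effective dimension* $d_e$ equals $m$, and $m$ is large enough to make $A$ nearly isometric on $\mathcal M$. Already for a sphere it is about $2\cdot10^4\,d$. This leaves open what the projection really costs. How many random features are needed? What is the true value of $d_e$? Would a trained input layer do better?

We answer these questions for functions of any smoothness. If $\mathcal M$ is of class $C^\alpha$, with $\alpha\ge\max\{2,\beta\}$, and the error is measured in $L^p$, then for every $m>d$ the best possible value in the first estimate of (1) is
$$d_e=\max\Big\{d,\ \frac{p\beta\,(2d-m)}{\alpha\,(m-d)}\Big\}.\tag{2}$$
A Gaussian matrix attains this value, and no matrix with $m$ rows does better. The intrinsic rate therefore does not require an isometry, or even an injective projection.

The second term in (2) comes from the self-intersections of $A\mathcal M$, which typically have dimension $2d-m$. Spending $P$ parameters along them gives the mesh size $\delta=P^{-1/(2d-m)}$. The crossing sheets are then located to within $\delta^\alpha$, and a mass $\delta^{\alpha(m-d)}$ cannot be assigned to its sheet. The main difficulty is to realize this with $P\approx N^2L^2$. A network with $NL$ neurons must find the correct one among $P$ curved patches, many of which may overlap. We show that the intersection graph of the patches is sparse, so that the search can proceed through a few lists of length about $\sqrt P$.

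Sec. 2 fixes the notation. Sec. 3 discusses earlier work and states the results, which are proved in Sec. 4 and Appendix A.

## 2. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(x,r)$ for an open ball, and $n^*(\eta,E)$ for the least number of balls of radius $\eta$, centered in $E$, that cover $E$. On a manifold, the $L^\infty$ norm means the supremum. Throughout, $A$ is an $m\times D$ matrix with independent standard Gaussian entries, and
$$\alpha\ge\max\{2,\beta\},\qquad k=m-d,\qquad b=\min\{\beta,1\}.$$
Positive constants $C,c$ may change from line to line. They depend only on the parameters $d,m,\alpha,\beta,p,\Lambda,\rho,\sigma$ of the statements, and **never on $D$**.

**Definition 1 (Hölder class).** Let $\gamma=j+\theta$, with $j\ge0$ an integer and $\theta\in(0,1]$. For a map $F$ between Euclidean spaces, $\|F\|_{C^\gamma}$ is the largest of the suprema of its derivatives of order $0,\dots,j$ and the $\theta$-Hölder constant of its $j$-th derivative, all in operator norm. We set $\mathcal H(\beta)=\{f:\mathbb R^D\to\mathbb R:\|f\|_{C^\beta}\le1\}$.

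**Definition 2 (Manifold class).** For $\Lambda\ge1$, the class $\mathfrak M=\mathfrak M(d,\alpha,\Lambda)$ consists of the compact $d$-dimensional submanifolds $\mathcal M\subset\mathbb B(0,\Lambda)\subset\mathbb R^D$, of volume at most $\Lambda$, with the following property. For each $x\in\mathcal M$ there are a $d$-dimensional subspace $T_x$ and a map $G_x:T_x\to T_x^\perp$, with $G_x(0)=0$ and $\|G_x\|_{C^\alpha}\le\Lambda$, such that $\mathcal M$ coincides in $\mathbb B(x,1/\Lambda)$ with the image of
$$\varphi_x(t)=x+t+G_x(t).$$

We identify $T_x$ with $\mathbb R^d$, and let $r_0$ be the largest power of two not exceeding $1/(20\Lambda^2)$. Then $\varphi_x(t)\in\mathcal M$ for $|t|\le8r_0$. Every $y\in\mathcal M$ with $|y-x|\le8r_0$ equals $\varphi_x(t)$ for some $|t|\le|y-x|$. Comparing volumes shows that, for $\delta\le\min\{r,1\}$,
$$\text{a $\delta$-separated subset of }\mathcal M\cap\mathbb B(x,r)\text{ has at most }C(r/\delta)^d\text{ points.}\tag{3}$$
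For $f\in\mathcal H(\beta)$, the chain rule gives $\|f\circ\varphi_x\|_{C^\beta}\le C$, and we have $|f(x)-f(y)|\le2\min\{1,|x-y|\}^b$.

**Remark 1.** A closed smooth manifold of reach $\tau$ is locally a graph over a tangent ball of radius $\tau/8$, with second derivatives bounded by a multiple of $1/\tau$ [7, 8]. If it contains $0$, a cutoff shows that it belongs to $\mathfrak M(d,2,\Lambda)$, with $\Lambda$ depending only on $d$, $\tau$, its volume and its diameter. Hölder functions of order $\beta\le1$ extend from $\mathcal M$ to $\mathbb R^D$ with the same norm. Thus the setting of [6] is the case $\alpha=2$, $\beta\le1$.

**Definition 3 (NN class).** Let $\varrho(t)=\max\{t,0\}$. We denote by $\mathcal F(N,L,B)$ the class of functions $\Phi:\mathbb R^m\to\mathbb R$ computed by NNs with activation $\varrho$, at most $L$ hidden layers (the depth), at most $N$ neurons in each (the width), and weights and biases in $[-B,B]$ (the scale). We use the same terms for NNs with other input and output dimensions.

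## 3. Main Theorems

Random projections were combined with NNs on low-dimensional sets in [6, 9–12], and with other estimators in [13, 14]. These works rely on the near preservation of distances, as in the manifold Johnson–Lindenstrauss lemma [15]. For such $m$ and for $\beta\le1$, the exponent $\beta/d$ can be recovered by applying [5] to the embedded manifold. That argument is unavailable when $m\le2d$.

Below the embedding threshold, almost every projection to $m>d$ dimensions is still injective on a set of full measure [16, 17], with a pointwise Hölder inverse [18]. The role of the codimension $m-d$ of the self-intersections was pointed out, for delay coordinates, by Schroer et al. [19]. These results do not bound the size of a network or of a sample. Multiscale decoders for a known manifold were studied in [20], in the nearly isometric regime.

We call $(m,p)$ *admissible* if either $m>d$ and $1\le p<\infty$, or $m>2d$ and $p=\infty$. We define $d_e$ by (2), so that $d_e=d$ when $m>2d$. Given $N,L\in\mathbb N$, we put $P=4N^2L^2$.

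**Theorem 1.** *Let $(m,p)$ be admissible and $\rho\in(0,1)$. There is a constant $C$ with the following property. Let $\mathcal M\in\mathfrak M$, let $\mu$ be any probability measure on $\mathcal M$, let $N,L\in\mathbb N$, and put $\ell=\lceil C(\log P)^C\rceil$. With probability at least $1-\rho$ over $A$, every $f_0\in\mathcal H(\beta)$ admits $\Phi\in\mathcal F(\ell N,\ell L,2)$, with values in $[-1,1]$, such that*
$$\|f_0-\Phi\circ A\|_{L^p(\mu)}\le \ell\,P^{-\beta/d_e}.$$

The exponent cannot be improved, even with unbounded weights and an input layer chosen with full knowledge of the problem.

**Theorem 2.** *Let $D>\max\{m,d\}$ and $\Lambda\ge\Lambda_0(d,m,\alpha)$. For all $N,L\in\mathbb N$ there are $\mathcal M\in\mathfrak M$ and $f_0\in\mathcal H(\beta)$ such that, with $\mu$ the normalized volume of $\mathcal M$,*
$$\inf_{W\in\mathbb R^{m\times D}}\ \inf_{\Phi\in\mathcal F(N,L,\infty)}\|f_0-\Phi\circ W\|_{L^p(\mu)}\ge
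\begin{cases}c\,(P\log^2P)^{-\beta/d_e}&\text{if $(m,p)$ is admissible,}\\ c&\text{otherwise.}\end{cases}$$

Solving $d_e=d$ for $m$ gives the following consequence.

**Corollary 1.** *The least number of linear features, random or trained, that preserves the rate $(N^2L^2)^{-\beta/d}$ up to logarithms is*
$$d+\Big\lceil\frac{p\beta d}{\alpha d+p\beta}\Big\rceil\quad\text{for }p<\infty,\qquad 2d+1\quad\text{for }p=\infty.$$

**Remark 2.** In the setting of [6], this number is $d+1$ for the mean square error and $2d+1$ for the uniform error. It depends on neither the volume nor the reach, which enter only the constants. For $p=2$ it never exceeds $d+2$, but the last feature can matter greatly. If $d=10$ and $\alpha=\beta=2$, then $d_e=18$ for $m=11$ and $d_e=10$ for $m=12$. Theorem 2 also applies to every NN whose first hidden layer has only $m$ neurons.

We turn to generalization. We observe $n\ge2$ independent pairs, independent of $A$, with
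$$Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim\mu,\quad \varepsilon_i\sim\mathcal N(0,\sigma^2),$$
where $\sigma>0$ and $\varepsilon_i$ is independent of $X_i$. The function $f_0\in\mathcal H(\beta)$, the manifold $\mathcal M\in\mathfrak M$ and the measure $\mu$ on $\mathcal M$ are unknown. No density is assumed.

**Theorem 3.** *Let $m>d$, let $d_e$ and $\ell$ be as in Theorem 1 with $p=2$, and choose $N,L$ with $1\le P\,n^{-d_e/(2\beta+d_e)}\le16$. Let $\widehat\Phi$ minimize $\sum_i(Y_i-\Phi(AX_i))^2$ over the functions of $\mathcal F(\ell N,\ell L,2)$ truncated to $[-1,1]$. With probability at least $1-\rho$ over $A$,*
$$\mathbb E\big[\|\widehat\Phi\circ A-f_0\|_{L^2(\mu)}^2\,\big|\,A\big]\le C\,n^{-2\beta/(2\beta+d_e)}(\log n)^C.$$

Finally, we determine the best risk of any predictor that reads its input through $m$ linear features. Let
$$\mathcal R_n=\inf_{\widehat g,\widehat W}\ \sup_{\mathcal M,\mu,f_0}\mathbb E\|\widehat g\circ\widehat W-f_0\|^2_{L^2(\mu)},$$
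where the $m\times D$ matrix $\widehat W$ and the Borel function $\widehat g$ may depend on the whole sample and on independent randomness. Let $\mathcal R_n^{\rm rand}$ be the same quantity with $\widehat W=A$ imposed.

**Theorem 4.** *Let $m\ge d$, $D>m$ and $\Lambda\ge\Lambda_0(d,m,\alpha)$. Then*
$$c\,r_n\le\mathcal R_n\le\mathcal R_n^{\rm rand}\le C\,r_n,\qquad r_n=n^{-2\beta/(2\beta+d)}+n^{-\alpha(m-d)/d}.$$

**Remark 3.** Thus $d+2$ features always preserve Stone's rate $n^{-2\beta/(2\beta+d)}$ [21], and $d+1$ features preserve it exactly when $\alpha(2\beta+d)\ge2\beta d$. By Theorem 3, least squares over fully connected NNs attains this rate up to logarithms if $m\ge d+2$, or if $m=d+1$ and $\alpha d\ge2\beta(d-1)$. The latter condition always holds in the setting of [6].

**Remark 4.** If $m=d+1$ and $\alpha d<2\beta(d-1)$, the bound of Theorem 3 is larger than $r_n$. Our estimator for Theorem 4 uses uncompressed training covariates, and we do not know whether this is necessary in that case. We have not optimized the logarithms or the dependence on $d$ and $\Lambda$, and we make no claim about efficient training.

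## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

In place of a global distortion bound, we use one that varies with the point. For distinct $x,y\in\mathcal M$ let $v(x,y)=(y-x)/|y-x|$, and set
$$S(x)=\{v(x,y):y\ne x\},\qquad S=\bigcup_xS(x),\qquad \mathcal X=\{(x,y,v(x,y)):x\neq y\},$$
$$\kappa(x)=\inf_{v\in S(x)}|Av|.$$
Thus $\kappa(x)|x-y|\le|A(x-y)|$ for all $y\in\mathcal M$. The next two results are proved in Appendix A.

**Theorem 5.** *Let $\mathcal M\in\mathfrak M$ and $m>d$.*

*(i) We have $n^*(\eta,\mathcal X)\le C\eta^{-2d}$ for $0<\eta\le1$.*

*(ii) Every vector of $S(x')$ lies within $C_1|x-x'|$ of a vector of $S(x)$, for a constant $C_1\ge1$.*

*(iii) For $x\in\mathcal M$, a unit vector $u$ and $t>0$, we have $\mathbb P\{\kappa(x)\le t(1+|Au|)\}\le Ct^k$. If $m>2d$, then $\mathbb P\{\inf_x\kappa(x)\le t\}\le Ct^{m-2d}$.*

**Lemma 1.** *Let $H\ge2$, and let $E\subset\mathbb B(0,C_0)$ satisfy $n^*(\eta,E)\le(H/\eta)^{C_0}$ for $0<\eta\le1$. Put $Z=\sup_{e\in E}|Ae|$. With $C=C(C_0,m)$, for every unit vector $w$ and $t>0$,*
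$$\mathbb EZ^m\le C(\log H)^{m/2},\qquad \mathbb P\{|Aw|\le t(1+Z)\}\le C\,t^m(\log H)^{m/2}.$$

The following lemma lets a NN store $N^2L^2$ records and examine $NL$ of them. Storing bits in the digits of the weights is a standard device [22–24, 5].

**Lemma 2.** *Suppose that $NL\le2^q$, and that we are given $NL$ pages, each holding $NL$ records from $\{0,1\}^q$. Let $\Gamma(z,r)$ be a $q$-bit integer computed from $z,r\in\{0,1\}^q$ by a Boolean circuit with $s\ge q$ gates. Some NN of width $CNs$, depth $CLs^2$ and scale $Cq$ maps the bits of $(z,i)$ to the bits of $\max\{\Gamma(z,r):r\text{ on page }i\}$.*

*Proof.* On bits, $\varrho(a+a'-1)$ and $1-a$ compute AND and NOT. Hence a circuit with $s$ gates is simulated in width and depth $O(s)$.

Split each page into $N$ rows of $L$ records. Encode the bits $a_\nu$ of a row by the number $w=\sum_\nu2a_\nu3^{-\nu}$. Split the pages into $L$ groups of $N$. For one group, $N$ neurons compute the indicators $\mathbf 1\{i=i'\}$ of its pages $i'$, each being $\varrho$ of one minus a Hamming distance. One dense layer multiplies these indicators by the codes of the rows and adds the results to $N$ accumulators. After all $L$ groups, the accumulators hold the codes of the rows of page $i$.

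The first bit of a code $w$ is $a=\varrho(3w-1)-\varrho(3w-2)$, and $3w-2a$ encodes the remaining bits. In each of $L$ rounds of depth $O(s)$, every row extracts its next record, evaluates $\Gamma$ and updates a running maximum. At most $q$ rounds of pairwise comparisons then combine the $N$ rows. □

**Proof of Theorem 1.** We cover $\mathcal M$ by polynomial patches at several scales, refine them where $\kappa$ is small, and search the patches with Lemma 2.

*Step 1: patches.* Let $h=P^{-1/d}$ and
$$\delta_*=P^{-1/(d-k)}\ \text{ if }k<d,\qquad \delta_*=h^{1+p\beta}\ \text{ if }k=d,\qquad \delta_*=h\ \text{ if }k>d.$$
In all cases $\delta_*\le h$, and
$$\delta^{k-d}\le P,\quad\text{equivalently}\quad \omega(\delta):=(P\delta^d)^{1/k}\ge\delta,\qquad\text{for }\delta_*\le\delta\le1.\tag{4}$$
Put $\delta_j=2^{-j}r_0$, and let $J=O(\log P)$ be the first index with $\delta_J\le\delta_*$. For $0\le j\le J$, let $\mathcal Z_j$ be a maximal $\delta_j$-separated subset of $\mathcal M$. Its elements are the *nodes* of level $j$. For $x\in\mathcal M$, let $\zeta_j(x)$ be a nearest node of level $j$. The *children* of $\zeta\in\mathcal Z_j$ are the nodes of level $j+1$ within $2\delta_j$ of $\zeta$. By (3) there are at most $C$ of them, and $\zeta_{j+1}(x)$ is a child of $\zeta_j(x)$.

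Let $\pi_\zeta$ be the Taylor polynomial of $\varphi_\zeta$ at $0$ of degree $\lceil\alpha\rceil-1$. Let $E$ be the union of $\mathcal M$, $S$ and, for $0\le j\le J$, the sets
$$\Big\{\frac{v-v'}{\delta_j}:v,v'\in S,\ |v-v'|\le C_1\delta_j\Big\},\qquad\Big\{\frac{\varphi_\zeta(t)-\pi_\zeta(t)}{\delta_j^\alpha}:\zeta\in\mathcal Z_j,\ |t|\le\delta_j\Big\}.$$
Then $E\subset\mathbb B(0,C)$, and $n^*(\eta,E)\le(P/\eta)^C$ by (3) and Theorem 5(i). By Lemma 1, the event
$$\Omega=\Big\{\sup_{e\in E}|Ae|\le\lambda\Big\},\qquad\lambda=C\sqrt{\log P}\ge1,$$
has probability at least $1-\rho/3$. We work on $\Omega$. There $|Ax|\le\lambda$ and $\kappa(x)\le\lambda$ for $x\in\mathcal M$, and Theorem 5(ii) gives
$$\kappa(x)\ge\kappa(\zeta_j(x))-\lambda\delta_j.\tag{5}$$

Let $\epsilon_j$ be the power of two in $[\lambda\delta_j^\alpha,2\lambda\delta_j^\alpha)$. Round the coefficients of $A\pi_\zeta$ and of the Taylor polynomial of $f_0\circ\varphi_\zeta$. They are bounded by $P^C$, so we obtain polynomials $a_\zeta,g_\zeta$ with $O(\log P)$-bit coefficients such that
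$$|a_\zeta(t)-A\varphi_\zeta(t)|\le2\epsilon_j,\qquad|g_\zeta(t)-f_0(\varphi_\zeta(t))|\le C\delta_j^\beta\qquad(|t|\le\delta_j).\tag{6}$$
We say that $\zeta\in\mathcal Z_j$ *accepts* $z\in\mathbb R^m$, with *witness* $t$, if $|t|\le\delta_j$ and $|a_\zeta(t)-z|\le3\epsilon_j$. In that case
$$|A\varphi_\zeta(t)-z|\le5\epsilon_j.\tag{7}$$
If $x\in\mathcal M$ and $|z-Ax|\le\epsilon_J$, then every $\zeta_j(x)$ accepts $z$.

*Step 2: the intersection graph.* Call $\zeta\in\mathcal Z_j$ *active* if $j<J$ and $\kappa(\zeta)\le2\lambda\omega(\delta_j)$. By Theorem 5(iii), the expected number of active nodes of level $j$ is at most $C\delta_j^{-d}(\lambda\omega(\delta_j))^k=C\lambda^kP$.

Join two distinct active nodes $\zeta,\zeta'$ of level $j$ if they accept a common point. By (3), each node has at most $C$ neighbors within distance $5\Lambda\delta_j$. Consider a longer edge, with witnesses $t,t'$. The points $y=\varphi_\zeta(t)$ and $y'=\varphi_{\zeta'}(t')$ satisfy $|y-y'|\ge\delta_j$. Since $\alpha\ge2$, (7) gives
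$$|Av(y,y')|\le10\epsilon_j/\delta_j\le20\lambda\delta_j.$$
Fix, independently of $A$, a $\delta_j$-net in $\mathcal X$ with at most $C\delta_j^{-2d}$ elements. On $\Omega$, the element nearest to $(y,y',v(y,y'))$ has a last component $v$ with $|Av|\le21\lambda\delta_j$. Its first two components determine $(\zeta,\zeta')$ up to $C$ choices, by (3). The expected number of net elements with $|Av|\le21\lambda\delta_j$ is at most
$$C\delta_j^{-2d}(\lambda\delta_j)^m=C\lambda^m\delta_j^{k-d}\le C\lambda^mP,$$
by (4). By Markov's inequality, after discarding an event of probability $\rho/3$, the graphs of all levels together have at most $CP(\log P)^C$ vertices and edges.

Order the active nodes of each level by increasing degree, as in triangle listing algorithms [25]. If a node has $r$ later neighbors, each of them has degree at least $r$, so $r^2$ is at most twice the number of edges. Define the *list* of an active node to consist of its children and the children of its later neighbors. For some integer $2\le L'\le CL(\log P)^C$, every list then has length at most $NL'/2$, and the total length of the lists is at most $(NL')^2/4$.

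Pack the lists of each level, without splitting them, into consecutive pages of capacity $NL'$. All pages but the last are at least half full, so $NL'$ pages suffice. Fill unused places with arbitrary nodes of the appropriate level. Enlarging $L'$ by a constant factor, we also place all of $\mathcal Z_0$ on one initial page.

*Step 3: the search.* Given $z$, we run stages $j=0,\dots,J$, starting from the initial page. Stage $j$ scans a page of nodes of level $j$. Among the nodes on it that accept $z$, it selects the earliest active one, or any one if none is active. If a node $\zeta$ is selected, the stage overwrites the output by $g_\zeta(t)$ for a witness $t$. If $\zeta$ is active, the next stage scans the page containing its list. In all other cases the next stage scans an arbitrary page of level $j+1$.

Let $x\in\mathcal M$ and $|z-Ax|\le\epsilon_J$. Let $j(x)\le J$ be the first level at which $\zeta_j(x)$ is inactive. We claim that $\zeta_j(x)$ is scanned for every $j\le j(x)$. This holds for $j=0$. Suppose that $\zeta_j(x)$ is scanned and active. Then the selected node is active, accepts $z$, and is not later than $\zeta_j(x)$. Hence $\zeta_j(x)$ is that node or one of its later neighbors, and $\zeta_{j+1}(x)$ is on the next page. This proves the claim.

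The final output therefore comes from a node of level at least $j(x)$. Write $\delta=\delta_{j(x)}$. By (6) and (7), the output is within $C\delta^\beta$ of $f_0(y)$ for some $y\in\mathcal M$ with $|A(x-y)|\le12\lambda\delta^\alpha$. Thus
$$|\text{output}-f_0(x)|\le C\delta^\beta+C\min\{1,\lambda\delta^\alpha/\kappa(x)\}^b.\tag{8}$$

*Step 4: the network.* The record of a node contains $a_\zeta$, $g_\zeta$, an activity bit, its position in the order and the number of the page holding its list. This takes $O(\log P)$ bits. Assume first that $z$ is given by $O(\log P)$ bits.

By the Tarski–Seidenberg theorem [26], the existence of a witness in a given cube is equivalent to a fixed Boolean combination of polynomial inequalities with integer coefficients. Their variables are $z,\delta_j,\epsilon_j$, the corners of the cube and the coefficients of $a_\zeta$. Hence a circuit of size $C(\log P)^C$ decides it. With $O(\log P)$ bisections we locate a witness to within $\delta_J^\alpha$. Evaluating $g_\zeta$ there, to the same precision, changes only the constant in (8).

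Let $\Gamma$ output, in decreasing order of significance, the acceptance bit, the activity bit, the reversed position, the page number and this value. Maximizing $\Gamma$ performs the selection of Step 3. By Lemma 2, applied $J+1$ times with $L'$ in place of $L$, a NN of width $CN(\log P)^C$ and depth $CL(\log P)^C$ carries out the search.

It remains to digitize $Ax\in[-\lambda,\lambda]^m$. Take a dyadic grid of spacing comparable to, and at most, $\epsilon_J/(2\sqrt m)$. Successive ramps of slope at most $P^C$ compute the binary digits of each coordinate exactly, except within $1/(8m)$ of the spacing from a grid point. Following the median device of [24], we run $2m+1$ copies, with grids shifted diagonally by multiples of $1/(2m+1)$ of the spacing. Each coordinate spoils at most one copy. So at least $m+1$ copies work with a dyadic $z$ within $\epsilon_J$ of $Ax$, and the median of the outputs satisfies (8) for every $x\in\mathcal M$.

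We truncate the median to $[-1,1]$ and call the result $\Phi$. By the homogeneity of $\varrho$, we reduce the scale to $2$ by shrinking each hidden layer and following it with $O(\log P)$ doubling layers.

*Step 5: the error.* Put $t_x=\kappa(x)/\lambda\le1$ and $\delta(t)=\max\{ht^{k/d},\delta_*\}$. If $j(x)<J$, then (4), (5) and the inactivity of $\zeta_{j(x)}(x)$ give $t_x\ge\omega(\delta_{j(x)})$. Hence in all cases $\delta_{j(x)}\le\delta(t_x)\le h$, and
$$|\Phi(Ax)-f_0(x)|\le Ch^\beta+C\min\{1,\delta(t_x)^\alpha/t_x\}^b.\tag{9}$$
The right-hand side does not depend on $f_0$. Note also that $\alpha b\ge\beta$.

If $m>2d$, Theorem 5(iii) gives $\inf\kappa\ge c$ outside an event of probability $\rho/3$. Then (9) is at most $C\lambda h^\beta$ everywhere, which proves the theorem for every $p$.

Let $m\le2d$. Since $\mathbb P\{t_x\le t\}\le C\lambda^kt^k$, the expectation on $\Omega$ of the $p$-th power of the last term in (9) is at most
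$$C\lambda^k\sum_{t=1,\frac12,\frac14,\dots}U(t),\qquad U(t)=t^k\min\{1,\delta(t)^\alpha/t\}^{pb}.$$
We claim that $U(t)\le h^{\alpha pb}+\delta_*^{\alpha k}$. If $pb\le k$, then $U(t)\le t^{k-pb}h^{\alpha pb}$, which suffices. Let $pb>k$ and $t_*=\omega(\delta_*)\in[\delta_*,1]$. For $t\le t_*$ we have $\delta(t)=\delta_*$, so $U(t)\le t^k(\delta_*^\alpha/t)^k=\delta_*^{\alpha k}$. On $[t_*,1]$, the upper bound $t^k(\delta(t)^\alpha/t)^{pb}$ is a monomial in $t$. It equals $h^{\alpha pb}$ at $1$, and it is at most $\delta_*^{\alpha k}$ at $t_*$ because $\delta_*^\alpha\le t_*$. This proves the claim.

The terms with $t<\delta_*^\alpha$ sum to at most $C\delta_*^{\alpha k}$, and there are $O(\log P)$ other terms. By the choice of $\delta_*$,
$$h^{p\beta}+\delta_*^{\alpha k}\le2P^{-p\beta/d_e}.$$
We integrate over $\mu$ and apply Markov's inequality, discarding a last event of probability $\rho/3$. This proves the theorem. □

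### 4.2. Proof of Theorem 2

Appending zero rows to $W$, we may assume $m\ge d$. For $0\le k\le d$, we construct manifolds in $\mathbb R^{m+1}\subset\mathbb R^D$ on which every projection to $\mathbb R^m$ creates a crossing.

Write $\mathbb R^{m+1}=\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R^{d-k}$. For $(s,t)\in Q=[-3,3]^k\times[-3,3]^{d-k}$, define two *sheets*
$$\Sigma_0(s,t)=(0,s,u_0(s,t),t),\qquad\Sigma_1(s,t)=(1,u_1(s,t),s,t).$$
The *perturbations* $u_i:\mathbb R^d\to\mathbb R^k$ are supported in $[-4,4]^d$ and satisfy $\|u_i\|_{C^\alpha}\le1$. To close up $\Sigma_i$, take the boundary of a fixed smooth convex body in the variables $(x_0,s,t)$, of thickness $1/4$ in $x_0$, that contains the flat face $\{i\}\times[-5,5]^d$. Replace that face by the graph of $u_i$.

Take $m+1$ such pairs, well separated and each with its own perturbations. Permute their coordinates so that each axis plays the role of $x_0$ in one pair. The union $\mathcal M_u$ belongs to $\mathfrak M$ once $\Lambda\ge\Lambda_0(d,m,\alpha)$. Let $\mu_u$ choose a sheet uniformly, and then a parameter uniformly in $Q$. It is at most a constant multiple of the normalized volume, so it suffices to prove the lower bound for $\mu_u$.

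Fix $f_*\in\mathcal H(\beta)$, independent of $u$, that equals $-c_*$ on all sheets $\Sigma_0$ and $c_*>0$ on all sheets $\Sigma_1$. A function $g$ *errs* at a point of $\Sigma_0$ if $g>0$ there, and at a point of $\Sigma_1$ if $g\le0$ there. At such points $|g-f_*|\ge c_*$.

Call a Borel function on $\mathbb R^{m+1}$ *cylindrical* if it is constant along some nonzero direction. The restriction of any $\Phi\circ W$ is cylindrical. In one of the pairs, that direction is spanned by a vector $(1,w_1,w_2,w_3)$ with all entries in $[-1,1]$. In this pair, for all $a,a'\in\mathbb R^k$,
$$g(0,\,a'-w_1,\,a,\,t)=g(1,\,a',\,a+w_2,\,t+w_3).\tag{10}$$

**Lemma 3.** *Let $0<\epsilon\le1$ and let the perturbations be random. Suppose that each sheet has a deterministic set $V\subset Q$ on which its perturbation $u(s,t)$ is uniformly distributed in $[-\epsilon,\epsilon]^k$. Suppose also that, for each $s$, the slice $\{t:(s,t)\in Q\setminus V\}$ has measure at most $1/4$. Then, for each fixed cylindrical $g$, the points where $g$ errs have expected $\mu_u$-mass at least $c\epsilon^k$. This remains true if we count only the two windows $\|s+w_1\|_\infty\le\epsilon$ on $\Sigma_0$ and $\|s-w_2\|_\infty\le\epsilon$ on $\Sigma_1$, in the pair of (10).*

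*Proof.* Let $\gamma(a,a',t)$ be the common value in (10), and let $V_0,V_1$ be the sets of the two sheets. The expected Lebesgue measure of the erring parameters in the windows is at least
$$(2\epsilon)^{-k}\iiint\Big[\mathbf 1_{V_0}(a'-w_1,t)\,\mathbf 1_{\gamma>0}+\mathbf 1_{V_1}(a+w_2,t+w_3)\,\mathbf 1_{\gamma\le0}\Big]\,dt\,da\,da',$$
where $a,a'\in[-\epsilon,\epsilon]^k$ and $t\in[-1,1]^{d-k}$. For fixed $a,a'$, the bracket equals $1$ outside a set of $t$ of measure at most $1/2$. The expression is therefore at least $(2\epsilon)^k/2$. □

The next lemma passes from one fixed function to a whole class.

**Lemma 4.** *Let $\mathcal G$ be a class of functions whose sets $\{g>0\}$ have VC dimension at most $\nu$, where $\nu\ge1$. Let $\xi=(\xi_1,\dots,\xi_K)$ have independent components, and let $F_j(g)\in[0,1]$ depend only on $g$ and $\xi_j$. Suppose that $K^{-1}\sum_j\mathbb EF_j(g)\ge c_1>0$ for all $g\in\mathcal G$. Suppose also that, for some $\Theta\ge1$ and some probability measures $\mu_\xi$,*
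$$K^{-1}\sum_j|F_j(g)-F_j(g')|\le\Theta\,\mu_\xi\big(\{g>0\}\,\triangle\,\{g'>0\}\big).$$
*If $K\ge C(c_1)\,\nu\log(2\Theta)$, then some $\xi$ satisfies $K^{-1}\sum_jF_j(g)\ge c_1/2$ for all $g\in\mathcal G$.*

*Proof.* In $L^1$ of any probability measure, a class of sets of VC dimension $\nu$ has an $\eta$-net of size $(C/\eta)^{C\nu}$ [27, Thm. 2.6.4]. Use this with $\eta=c_1/(8\Theta)$, conditionally on $\xi$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\sup_g\frac1K\sum_j\big(\mathbb EF_j(g)-F_j(g)\big)\le\frac{c_1}4+C\sqrt{\frac{\nu\log(C\Theta/c_1)}K}\le\frac{c_1}2.\qquad□$$

**Proof of Theorem 2.** If $m=d$, Lemma 3 with $k=0$ and $V=Q$ gives a constant error in every $L^p$. If $p=\infty$ and $m\le2d$, take $u=0$. Then (10) with $a=a'=0$ and $t=0$ gives an error of at least $c_*$.

Now let $(m,p)$ be admissible, and let $\mathcal G$ consist of the restrictions of all functions $\Phi\circ W$ to $\mathbb R^{m+1}$. These are NNs with at most $CN^2L$ parameters. A ReLU architecture with $w$ parameters and $L$ layers has VC dimension $O(wL\log w)$ [22], so we may take $\nu=CP\log P$.

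*Case $d_e>d$.* Here $1\le k<d$. Let $1/\delta$ be an integer and $\epsilon=c\delta^\alpha$. Fix a smooth function $\psi$, compactly supported in $(0,1)^{d-k}$ and equal to $1$ on this cube outside a set of measure $6^{-d}/4$. On each sheet take
$$u(s,t)=\epsilon\,\chi(s)\sum_j\xi_j\,\psi(t/\delta-j).$$
Here $\chi$ is a cutoff equal to $1$ on $[-3,3]^k$, the sum runs over the grid cubes in $[-3,3]^{d-k}$, and the $\xi_j$ of all sheets are independent and uniform in $[-1,1]^k$. For small $c$ we have $\|u\|_{C^\alpha}\le1$, and Lemma 3 applies.

The grid cubes divide the sheets into $K\asymp\delta^{-(d-k)}$ columns of equal mass, each depending on a single $\xi_j$. Let $e_j(g)$ be the fraction of column $j$ on which $g$ errs, and put $F_j(g)=\min\{1,e_j(g)/\epsilon^k\}$. A window occupies a fraction at most $\epsilon^k$ of a column, so the truncation does not affect the errors counted in Lemma 3. Hence $K^{-1}\sum_j\mathbb EF_j(g)\ge c_1$.

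Lemma 4 applies with $\Theta=\epsilon^{-k}$ when $K$ is comparable to a large multiple of $P\log^2P$. For some $\xi$, every $g\in\mathcal G$ then satisfies
$$\|g-f_*\|_{L^p(\mu_u)}^p\ge c\,\epsilon^k\ge c\,(P\log^2P)^{-\alpha k/(d-k)}=c\,(P\log^2P)^{-p\beta/d_e}.$$

*Case $d_e=d$.* Take the boundary of one convex body in $\mathbb R^{d+1}$, as above. Divide a unit cube of its flat face into $K=\delta^{-d}$ cubes. Let $f_0=c\delta^\beta\sum_j\xi_j\psi(\cdot/\delta-j)$, extended constantly in the normal directions. Here the $\xi_j$ are independent signs, and $\psi$ is a bump on $(0,1)^d$ equal to $1$ on at least half of it. Let $F_j(g)$ be the fraction of the $j$-th plateau on which $\mathbf 1_{g>0}\ne\mathbf 1_{\xi_j>0}$. Then $\mathbb EF_j(g)=1/2$. Lemma 4, with $\Theta=2$ and $K\asymp P\log P$, gives an $L^1$ error of at least $c\delta^\beta\ge c(P\log P)^{-\beta/d}$. □

### 4.3. Proof of Theorem 3

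We recall the oracle inequality of [28, Lemma 4]. If $f_0$ and all members of a class $\mathcal G$ are bounded by $1$, the least squares estimator over $\mathcal G$ satisfies, for $0<\eta\le1$,
$$\mathbb E\|\widehat g-f_0\|_{L^2(\mu)}^2\le C\Big(\inf_{g\in\mathcal G}\|g-f_0\|^2_{L^2(\mu)}+\frac{1+\log n^*(\eta,\mathcal G)}n+\eta\Big).\tag{11}$$
The covering number is taken in the supremum norm.

Condition on the event of Theorem 1, on which $A\mathcal M\subset[-\lambda,\lambda]^m$. Put $N_0=\ell N$ and $L_0=\ell L$. Changing each parameter of a NN in $\mathcal F(N_0,L_0,2)$ by at most $\eta$ changes its values on this cube by at most $\eta\lambda(CN_0)^{L_0+1}$, by induction over the layers. There are at most $CN_0^2L_0$ parameters, so $\log n^*(1/n,\mathcal G)\le CP(\log n)^C$. By (11) and Theorem 1, the risk is at most $C(\log n)^C(P^{-2\beta/d_e}+P/n)$. The choice of $P$ completes the proof. □

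### 4.4. Proof of Theorem 4

We first show that any manifold of the class that fits the sample also passes close to a new point.

**Lemma 5.** *Let $X,X_1,\dots,X_n$ be independent with law $\mu$ on $\mathcal M\in\mathfrak M$. Let $\widehat{\mathcal M}\in\mathfrak M$ pass within $n^{-\alpha}$ of every $X_i$, and put $\Delta=\operatorname{dist}(X,\widehat{\mathcal M})$. For fixed $s>0$ and $n\ge2$,*
$$\mathbb E\Delta^s\le C\big(n^{-\alpha s/d}+n^{-1}\log n\big).$$

*Proof.* Let $n^{-1/d}\le\delta\le r_0$. Partition $\mathcal M$ into at most $C\delta^{-d}$ cells, each within distance $\delta$ of a center $\zeta\in\mathcal M$. For $x=\varphi_\zeta(t)$ in a cell, let $e(x)\in\mathbb R^R$ list the monomials in $t$ of degree less than $\alpha$.

Call one of the $n+1$ points *regular* if its vector $e$ is a linear combination, with coefficients in $[-1,1]$, of the vectors of at most $R$ other points of its cell. In each cell, choose among these vectors a basis of their span with maximal volume. By Cramer's rule, all points outside that basis are regular. By exchangeability, $X$ fails to be regular with probability at most $C/(n\delta^d)$.

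Suppose that $X$ is regular. Its cell contains some $X_i$, since $e(X)\ne0$. Choose $y\in\widehat{\mathcal M}$ within $n^{-\alpha}$ of $X_i$. Let $\widehat G$ be the graph map of $\widehat{\mathcal M}$ at $y$, let $\Pi$ be the orthogonal projection onto its domain, and put
$$F(x)=(I-\Pi)(x-y)-\widehat G(\Pi(x-y)).$$
This map is Lipschitz and vanishes on $\widehat{\mathcal M}\cap\mathbb B(y,1/\Lambda)$. Hence $|F|\le Cn^{-\alpha}\le C\delta^\alpha$ at the sample points of the cell. By Taylor's theorem for $F\circ\varphi_\zeta$, on the cell $F(x)$ is within $C\delta^\alpha$ of a linear function of $e(x)$. Regularity now gives $|F(X)|\le C\delta^\alpha$. Since $X-F(X)\in\widehat{\mathcal M}$, we conclude that
$$\mathbb P\{\Delta>C\delta^\alpha\}\le C/(n\delta^d).$$
Sum over dyadic $\delta$ and use $\Delta\le2\Lambda$. □

**Proof of Theorem 4.** We may assume that $n$ is large.

*Step 1: the upper bound.* The case $m=d$ is trivial, so let $k\ge1$. Use the first half of the covariates to choose $\widehat{\mathcal M}$ as in Lemma 5. For measurability, take the first suitable member of a countable Hausdorff-dense subset of $\mathfrak M$. Then $\widehat{\mathcal M}$ is independent of $A$. Let $\Psi(z)$ be a measurably chosen minimizer of $|Ay-z|$ over $y\in\widehat{\mathcal M}$.

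Fix $x$, let $\tilde x$ be a nearest point of $\widehat{\mathcal M}$, and write $x-\tilde x=\Delta u$ with $|u|=1$. By minimality, $|A(\Psi(Ax)-\tilde x)|\le2\Delta|Au|$. Theorem 5(iii), applied to $\widehat{\mathcal M}$ at $\tilde x$, gives
$$\mathbb P_A\{|\Psi(Ax)-\tilde x|>r\}\le\min\{1,C(\Delta/r)^k\}.$$
Since $\alpha b\ge\beta$, we can fix $s_0<2b$ with $\alpha s_0/d>2\beta/(2\beta+d)$. Put $s=\min\{k,s_0\}$. The probability above is at most $C(\Delta/r)^s$. Integrating over $r\le2\Lambda$ gives $\mathbb E_A|\Psi(Ax)-x|^{2b}\le C\Delta^s$. By Lemma 5,
$$\mathbb E|\Psi(AX)-X|^{2b}\le Cr_n.\tag{12}$$

Let $\eta=n^{-\beta/(2\beta+d)}$, and let $\mathcal G\subset\mathcal H(\beta)$ be a minimal $\eta$-net for the supremum norm on $\widehat{\mathcal M}$. The entropy bound for Hölder balls [27, Thm. 2.7.1], applied in a bounded number of charts, gives $\log\#\mathcal G\le C\eta^{-d/\beta}$. Some $g\in\mathcal G$ satisfies, for all $x$,
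$$|g(\Psi(Ax))-f_0(x)|\le\eta+2|\Psi(Ax)-x|^b.$$
Apply least squares over $\{g\circ\Psi\circ A:g\in\mathcal G\}$ to the second half of the sample. By (11) and (12), the risk is at most $C(\eta^2+r_n+\eta^{-d/\beta}/n)\le Cr_n$.

*Step 2: the lower bound.* Uniform design on a flat face gives the classical bound $cn^{-2\beta/(2\beta+d)}$ [21]. If $k=0$, Lemma 3 gives a constant bound. If $k\ge2$, or if $k=1$ and $d\le2$, the first term of $r_n$ dominates. So let $k=1$ and $d\ge3$.

Use $\mathcal M_u$, $\mu_u$ and $f_*$ from Sec. 4.2, with $1/\delta$ an integer, $\epsilon=c\delta^\alpha$ and
$$u(s,t)=\epsilon\sum_j\xi_j\,\psi\big((s+t_1,t)/\delta-j\big).$$
The sum runs over the sheared grid cells that meet $Q$, and the $\xi_j$ are independent and uniform in $[-1,1]$. The bump $\psi$ is supported in $(0,1)^d$ and equals $1$ on $[\theta,1-\theta]^d$. Because of the shear, for each $s$ the set of $t$ outside the plateaus has measure at most $2d\theta\,6^{d-1}$. Choose $\theta$ so that this is at most $1/8$.

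Condition on the sheets and parameters of the $n$ samples, the noise, the randomness of the estimator, and the $\xi_j$ of all cells containing a sample. This fixes the cylindrical function $\widehat g\circ\widehat W$. The other $\xi_j$ remain independent and uniform.

Take $\delta\asymp n^{-1/d}$. By Chernoff's inequality and a union bound, with probability at least $1/2$ every slab $|s-s'|\le2\delta$ contains at most $Cn\delta$ sample parameters. On this event the occupied cells cover measure at most $Cn\delta^d$ of each slice. This is at most $1/8$ if $n\delta^d$ is a small enough constant. Lemma 3 then applies, with $V$ the union of the plateaus of the unoccupied cells. The risk, averaged over $\xi$, is at least $c\epsilon\ge cn^{-\alpha/d}$. □

## Appendix A. Proofs of Lemma 1 and Theorem 5

**Proof of Lemma 1.** The moment bound follows from Dudley's entropy integral and Gaussian concentration [29], applied to each row of $A$.

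For the second bound, write $A=gw^\top+A'$, where $g=Aw$ and $A'=A(I-ww^\top)$ are independent. Put $Z'=\sup_{e\in E}|A'e|$. Then $Z\le C_0|g|+Z'$. Since $A'=\mathbb E[A\mid A']$, Jensen's inequality gives $\mathbb E(Z')^m\le\mathbb EZ^m$. We may assume $t\le1/(2C_0)$. The event in question then implies $|g|\le2t(1+Z')$. As $g$ has a bounded density on $\mathbb R^m$, this has probability at most $Ct^m\,\mathbb E(1+Z')^m$. □

**Proof of Theorem 5.** For $\zeta\in\mathcal M$, $s\in\mathbb R^d$, $r\in[0,1]$ and a unit vector $e\in\mathbb R^d$, put
$$\Xi(s,r,e)=\int_0^1D\varphi_\zeta(s+\theta re)\,e\,d\theta.$$
For $r>0$ this equals $(\varphi_\zeta(s+re)-\varphi_\zeta(s))/r$. Since $\alpha\ge2$, the map $\Xi$ is $C$-Lipschitz. Its projection onto $T_\zeta$ is $e$, so $|\Xi|\ge1$ and $\Xi/|\Xi|$ is $C$-Lipschitz as well.

(i) Let $\zeta$ run through an $r_0$-net of $\mathcal M$ of bounded size. The triples of $\mathcal X$ with $|x-y|\le r_0$ then lie in a bounded number of $C$-Lipschitz images of $\{|s|\le1\}\times[0,1]\times\mathbb S^{d-1}$. The other triples form a $C$-Lipschitz image of a subset of $\mathcal M\times\mathcal M$. In each of these bounded parameter sets, a ball of radius $t$ is covered by $C(t/\eta)^{2d}$ balls of radius $\eta\le t$. For $\mathcal M\times\mathcal M$ this follows from (3). This proves (i).

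(ii) We may assume $|x-x'|\le r_0$. Consider $v(x',y)$. If $|y-x|>2r_0$, it lies within $C|x-x'|$ of $v(x,y)$. Otherwise, write $x'=\varphi_x(s)$ and $y=\varphi_x(s+re)$, with $|s|\le|x-x'|$ and $0<r\le3r_0$. By the Lipschitz bound on $\Xi/|\Xi|$, the vector $v(x',y)$ lies within $C|s|$ of $v(x,\varphi_x(re))\in S(x)$.

(iii) We may assume $t\le1$. For fixed $x$, use the parametrization of (i) with $\zeta=x$ and $s=0$. The parameter sets now have the covering property with exponent $d$ in place of $2d$. Cut them into at most $Ct^{-d}$ pieces of diameter at most $t$. The image of a piece has the form $w+tE$, where $w$ is a unit vector, $E\subset\mathbb B(0,C)$ and $n^*(\eta,E)\le C\eta^{-d}$.

Adjoin $u$ to each $E$. If $\kappa(x)\le t(1+|Au|)$, then some piece satisfies $|Aw|\le3t(1+\sup_{e\in E}|Ae|)$. By Lemma 1, each piece does so with probability at most $Ct^m$. A union bound gives $Ct^{m-d}$. The same argument for $S$, with $Ct^{-2d}$ pieces, proves the last assertion. □

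## References

[1] U. Shaham, A. Cloninger, R. R. Coifman, Provable approximation properties for deep neural networks, Appl. Comput. Harmon. Anal. 44 (2018) 537–557.

[2] M. Chen, H. Jiang, W. Liao, T. Zhao, Nonparametric regression on low-dimensional manifolds using deep ReLU networks, Inf. Inference 11 (2022) 1203–1253.

[3] J. Schmidt-Hieber, Deep ReLU network approximation of functions on a manifold, arXiv:1908.00695.

[4] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, J. Mach. Learn. Res. 21 (2020) 1–38.

[5] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539.

[6] D. Labate, J. Shi, Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks, Neural Networks (2024).

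[7] P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008) 419–441.

[8] E. Aamari, C. Levrard, Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction, Discrete Comput. Geom. 59 (2018).

[9] J.-F. Cai, D. Li, J. Sun, K. Wang, Enhanced expressive power and fast training of neural networks by random projections, CSIAM Trans. Appl. Math. 2 (2021) 532–550.

[10] Z. Shen, H. Yang, S. Zhang, Deep network approximation characterized by number of neurons, Commun. Comput. Phys. 28 (2020) 1768–1811.

[11] Y. Jiao, G. Shen, Y. Lin, J. Huang, Deep nonparametric regression on approximate manifolds, Ann. Statist. 51 (2023) 691–716.

[12] S. Karnik, R. Wang, M. Iwen, Neural network approximation of continuous functions in high dimensions with applications to inverse problems, arXiv:2208.13305.

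[13] R. Guhaniyogi, D. B. Dunson, Compressed Gaussian process, arXiv:1406.1916.

[14] H. W. J. Reeve, G. Brown, Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours, arXiv:1803.00310.

[15] A. Eftekhari, M. B. Wakin, New analysis of manifold embeddings and signal recovery from compressive measurements, Appl. Comput. Harmon. Anal. 39 (2015) 67–109.

[16] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, E. Riegler, Lossless analog compression, IEEE Trans. Inform. Theory 65 (2019).

[17] K. Barański, Y. Gutman, A. Śpiewak, A probabilistic Takens theorem, Nonlinearity 33 (2020).

[18] K. Barański, Y. Gutman, A. Śpiewak, Regularity of almost-surely injective projections in Euclidean spaces, arXiv:2301.11918.

[19] C. G. Schroer, T. Sauer, E. Ott, J. A. Yorke, Predicting chaos most of the time from embeddings with self-intersections, Phys. Rev. Lett. 80 (1998).

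[20] M. A. Iwen, M. Maggioni, Approximation of points on low-dimensional manifolds via random linear projections, arXiv:1204.3337.

[21] C. J. Stone, Optimal global rates of convergence for nonparametric regression, Ann. Statist. 10 (1982) 1040–1053.

[22] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (2019).

[23] G. Vardi, G. Yehudai, O. Shamir, On the optimal memorization power of ReLU neural networks, ICLR, 2022.

[24] J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, SIAM J. Math. Anal. 53 (2021) 5465–5506.

[25] N. Chiba, T. Nishizeki, Arboricity and subgraph listing algorithms, SIAM J. Comput. 14 (1985) 210–223.

[26] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

[27] A. W. van der Vaart, J. A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

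[28] J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, Ann. Statist. 48 (2020) 1875–1897.

[29] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
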